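# The price of noise in sequential prediction of binary sequences

Claude

*Autonomous unpublished manuscript*

***Abstract*— A stationary ergodic binary sequence is predicted from its past as seen through a memoryless channel, as in Weissman and Merhav [14] and Ottucsák and Györfi [11]. We ask how the optimal loss can depend on the channel. We determine the jointly attainable Bayes predictions, and hence the attainable losses for every bounded loss function, in three cases: any two or three successively degraded channels, any number of erasure channels, and any number of binary symmetric channels in the limit of heavy noise. For the binary symmetric channel the worst-case price of additional noise is found in closed form, and the optimal squared loss of every source is shown to be either constant or strictly increasing in the crossover probability. Corresponding results are given for the zero-one loss.**

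## I. Introduction

We consider the prediction of a binary sequence whose past is seen only through noise. A *source* is a stationary ergodic process $\{Y_t\}_{-\infty}^{\infty}$ with values in $\{0,1\}$. A *channel* is a stochastic matrix $W(x|y)$ with binary input, a finite output alphabet and two different rows. It acts without memory, and its output is $\{X_t\}$. At time $t$ the predictor chooses an action $g_t(X_1^{t-1})$ and suffers a bounded loss $\ell(g_t,Y_t)$. By martingale convergence, the least expected average loss tends to

$$L^*(W)=\mathbf E\,\phi(\pi),\qquad \pi=\mathbf P\{Y_0=1\mid X_{-\infty}^{-1}\},\tag{1}$$

where $\phi(u)=\inf_g\{(1-u)\ell(g,0)+u\ell(g,1)\}$ is continuous and concave.

For the noiseless channel, (1) is the limit studied by Algoet [1]. For noisy binary channels, under a conditional mixing condition, Weissman and Merhav [14] reached it almost surely without knowledge of the source. Ottucsák and Györfi [11] gave a simpler strategy, which covers the squared and the zero-one loss.

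In these works the channel is fixed. Here the source is fixed and the channel varies. How much of $L^*$ can be due to the noise, and which functions of the noise level can $L^*$ be?

Write $W\preceq W'$ if $W$ is obtained by passing the output of $W'$ through a stochastic matrix. For $W_1\preceq\dots\preceq W_k$, generate the outputs in a cascade $Y_t\to X_t^{(k)}\to\dots\to X_t^{(1)}$, and let $\pi_j$ be the Bayes prediction in (1) for $W_j$.

*Definition 1:* A random vector $(U_1,\dots,U_k)$ is *attainable* for $W_1\preceq\dots\preceq W_k$ if there is a sequence of sources along which $(\pi_1,\dots,\pi_k)$ converges to it in distribution.

For every loss, the closure of the set of vectors $(L^*(W_j))_{j\le k}$ consists of the vectors $(\mathbf E\phi(U_j))_{j\le k}$ with $(U_j)$ attainable.

The closest earlier result is that of Gossner and Tomala [8]. They characterized the possible beliefs of two observers, one of whom sees the process perfectly while the other sees a function of it. When $W_2$ is noiseless, the condition of Theorem 1(a) below is their information constraint, and we regard that case as essentially theirs. Relations between causal and noncausal estimation, which restrict the curve of a loss matched to the channel, are known for the continuous-time Gaussian channel (Guo, Shamai and Verdú [9]), for erasures (Ashikhmin, Kramer and ten Brink [2]; Verdú and Weissman [13]) and for Poissonized observations (Gorle and Weissman [7]). In particular, the necessity part of Theorem 2(a) is known. The characterizations below allow more than two observers, all of them noisy, and show that there are no further restrictions, whatever the loss.

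Two consequences concern the binary symmetric channel. First, flipping one bit in a hundred can raise the optimal error frequency from about $1/3$ to almost $1/2$, and it cannot cause a larger increase. Second, prediction admits no exact error correction. Some sources of positive entropy can be recovered without error from the whole noisy sequence (Kieffer [10]). For prediction with squared loss, in contrast, if any noise level below $1/2$ hurts, then every increase of the noise hurts.

Section II characterizes the attainable predictions. Section III treats the binary symmetric channel with squared loss, and Section IV with zero-one loss.

## II. Attainable predictions for memoryless channels: general loss

Information is measured in nats, $h$ is the binary entropy function, and all martingales take values in $[0,1]$. Let $i_j(u)$ be the mutual information across $W_j$ when the input equals 1 with probability $u$. The output distribution is then

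$$Q_j(x|u)=(1-u)W_j(x|0)+uW_j(x|1).$$

The function $i_j$ is continuous and vanishes at 0 and 1. Since $-i_j''(u)=\sum_x (W_j(x|1)-W_j(x|0))^2/Q_j(x|u)$, the number $\lambda_j=\inf_u(-i_j''(u))$ is positive. The difference

$$d_j=i_{j+1}-i_j$$

is the conditional information $I(Y;X^{(j+1)}\mid X^{(j)})$ as a function of $u$, so it is nonnegative and concave.

If $(A,A')$ is a martingale and $f-g$ is concave, then Jensen's inequality gives

$$\mathbf Ef(A)-\mathbf Ef(A')\ge \mathbf Eg(A)-\mathbf Eg(A').\tag{2}$$

In particular,

$$\mathbf E\,i_j(A)-\mathbf E\,i_j(A')\ge\tfrac12\lambda_j\,\mathbf E(A'-A)^2.\tag{3}$$

The erasure channel that delivers a bit with probability $\epsilon$ has $i=\epsilon h$. The binary symmetric channel with crossover probability $p<1/2$ has

$$-i''(u)=\frac1{v(p)+u(1-u)},\qquad v(p)=\frac{p(1-p)}{(1-2p)^2}.\tag{4}$$

Here $v(p)$ is the conditional variance, given $Y_t$, of the unbiased estimate $\tilde r(X_t)=(X_t-p)/(1-2p)$ used in [11].

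For a random vector $(U_1,\dots,U_k)$ put $I_j=\mathbf E\,i_j(U_j)$.

*Theorem 1:*

(a) The pair $(U_1,U_2)$ is attainable for $W_1\preceq W_2$ if and only if it is a martingale and $I_1\le I_2$.

(b) The triple $(U_1,U_2,U_3)$ is attainable for $W_1\preceq W_2\preceq W_3$ if and only if it extends, on some probability space, to a martingale $(U_1,U_2,U_3,V)$ with

$$\mathbf E\,d_1(V)\le I_2-I_1,\qquad \mathbf E\,d_2(V)=I_3-I_2 .$$

*Theorem 2:* Let $0<\epsilon_1<\dots<\epsilon_k$.

(a) Suppose that $\epsilon_k\le1$ and that $W_j$ is the erasure channel with delivery probability $\epsilon_j$. Then $(U_1,\dots,U_k)$ is attainable if and only if it is a martingale and $\epsilon_j\mapsto\epsilon_j\,\mathbf E\,h(U_j)$ is nondecreasing and concave.

(b) Let $W_j$ be the binary symmetric channel with $v(p_j)=N/\epsilon_j$. There are sources, depending on $N$, such that $(\pi_1,\dots,\pi_k)\to(U_1,\dots,U_k)$ in distribution as $N\to\infty$, if and only if $(U_j)$ is a martingale and $\epsilon_j\mapsto\epsilon_j\,\mathbf E\,U_j(1-U_j)$ is nondecreasing and concave.

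The proofs use three lemmas. Let $\mathcal P_j$ and $\mathcal F_j$ be the $\sigma$-fields generated by the outputs of $W_1,\dots,W_j$ at negative and at positive times, respectively. When $Y_0$ is conditioned on them, only the output of $W_j$ matters. Thus $\pi_j=\mathbf P\{Y_0=1\mid\mathcal P_j\}$. Define also

$$\rho_j=\mathbf P\{Y_0=1\mid\mathcal P_{j+1},\mathcal F_j\}.$$

Then $(\pi_1,\dots,\pi_{j+1},\rho_j)$ and $(\rho_1,\dots,\rho_{k-1})$ are martingales. The first lemma is a stationary form of the sum identity of Csiszár and Körner [5].

*Lemma 1:* For every source,

$$\mathbf E\,i_{j+1}(\pi_{j+1})-\mathbf E\,i_j(\pi_j)=\mathbf E\,d_j(\rho_j).$$

**Proof.** Write $X=X^{(j+1)}$, $Z=X^{(j)}$ and $G_t=(X_1^{t-1},Z_{t+1}^n)$. Replacing $Z_t$ by $X_t$ one letter at a time gives

$$\begin{aligned}I(Y_1^n;X_1^n)-I(Y_1^n;Z_1^n)&=\sum_{t=1}^n\big[I(Y_t;X_t\mid G_t)-I(Y_t;Z_t\mid G_t)\big]\\&=\sum_{t=1}^n\mathbf E\,d_j(\mathbf P\{Y_t=1\mid G_t\}).\end{aligned}$$

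By the chain rule,

$$I(Y_1^n;X_1^n)=\sum_{t=1}^n\mathbf E\,i_{j+1}(\mathbf P\{Y_t=1\mid X_1^{t-1}\}),\tag{5}$$

and likewise for $Z$. Divide by $n$, and use stationarity and martingale convergence. □

The second lemma constructs sources. It combines superposition coding (Cover [4]) with sliding-window decoding (Carleial [3]; Xie and Kumar [15]). Each message is sent several times, in layers with increasing delays. A better observer decodes it sooner, and so knows more layers in advance. An information count then shows that the observer knows essentially nothing more about the next bit.

Let $D$ be the $L^2$-Wasserstein distance between distributions on $[0,1]^k$. It metrizes weak convergence, and $D^2$ is convex in each argument.

*Lemma 2:* Let $M_0,\dots,M_m$ be a martingale with $M_0$ constant and $M_m\in\{0,1\}$, and put

$$c_j(l)=\mathbf E\,i_j(M_{l-1})-\mathbf E\,i_j(M_l).$$

Suppose that the numbers $r_1,\dots,r_m\ge0$ and the integers $1\le a_j\le b_j\le m$ satisfy, for every $j$,

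$$r_l\le c_j(l)\quad(a_j<l\le b_j),\qquad \sum_{l\le b_j}r_l\le\sum_{a_j<l\le b_j}c_j(l).\tag{6}$$

Put $s_j(l)=r_l$ for $l\le b_j$ and $s_j(l)=\min\{r_l,c_j(l)\}$ for $l>b_j$, and let

$$\sigma_j=\mathbf E\,i_j(M_{a_j})-\sum_{l=1}^m s_j(l).$$

If $\nu$ is the law of $(M_{a_1},\dots,M_{a_k})$, then

$$\inf_{\text{sources}}D^2\big(\mathrm{Law}(\pi_1,\dots,\pi_k),\nu\big)\le\sum_{j=1}^k\frac{2\sigma_j}{\lambda_j}.$$

**Proof.** Fix $\theta\in(0,1)$ and an integer $B>m$. We build a random word $Y_1^{nB}$ consisting of $B$ blocks of length $n$, and let $n\to\infty$.

*Step 1: the code.* For $1\le\beta\le B$ and $1\le l\le m$, let the messages $\xi_{\beta,l}$ be independent strings of $\lfloor n\theta^2r_l/\ln2\rfloor$ fair bits. For $\beta\le0$ they are empty. Write

$$\xi_\beta^l=(\xi_{\beta,1},\dots,\xi_{\beta,l}),\qquad \tau_{\beta,l}=(\xi^1_{\beta-m+1},\xi^2_{\beta-m+2},\dots,\xi^l_{\beta-m+l}).$$

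For fixed $\beta$, the possible values of $\tau_{\beta,l}$, $0\le l\le m$, form a tree. Attach a word in $[0,1]^n$ to each node as follows. The root gets $(M_0,\dots,M_0)$. Given the words on the levels $0,\dots,l-1$, all letters on level $l$ are drawn independently. Each is drawn from the conditional law of $M_l$ given $M_0,\dots,M_{l-1}$, evaluated at the letters in the same position of the ancestor words.

The $B$ trees are independent of each other and of the messages, and together they form the codebook $\mathcal C$. Block $\beta$ of $Y_1^{nB}$ is the word at the leaf $\tau_{\beta,m}$ of tree $\beta$.

For a time $t$ in block $\beta$, let $M_{l,t}$ be the corresponding letter of the word at $\tau_{\beta,l}$. Given the messages, the vectors $(M_{0,t},\dots,M_{m,t})$, $t\le nB$, are independent copies of the martingale, and $Y_t=M_{m,t}$.

*Step 2: decoding.* Fix $j$ and omit it from the notation. We consider two decoders, both of which know $\mathcal C$. The first has $e=b$ and no further help. The second has $e=m$ and is told all but the first $\lfloor n\theta^2s(l)/\ln2\rfloor$ bits of each $\xi_{\beta,l}$. In both cases (6) implies, for $1\le l_0\le e$,

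$$\sum_{l=l_0}^e s(l)\le\Gamma(l_0),\qquad\text{where}\quad\Gamma(l_0)=\sum_{l=\max\{l_0,a+1\}}^e c(l).\tag{7}$$

We claim that, with probability $1-o(1)$, the decoder recovers $\xi_\beta^e$ by the end of block $\beta+m-a-1$, whenever that block exists. If $e=a$, then (7) shows that there is nothing to recover. Otherwise, as $B$ is fixed, it suffices to treat one $\beta$, with the correct $\xi^e_{\beta'}$, $\beta'<\beta$, supplied to the decoder.

For $a<l\le e$, the decoder then knows the true node on level $l-1$ of tree $\beta+m-l$. A candidate for $\xi_\beta^e$ selects a child of this node, with letters $M'_{l,t}$. Accept the candidate if

$$\prod_{t\text{ in block }\beta+m-l}\frac{Q(X_t|M'_{l,t})}{Q(X_t|M_{l-1,t})}\ge \exp(n\theta c(l))\qquad\text{for all }a<l\le e.\tag{8}$$

For the true candidate the logarithms of the factors are i.i.d. and integrable, with mean $c(l)$. If $c(l)=0$, the factors equal 1 by (3). Hence the true candidate is accepted with probability $1-o(1)$.

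Take a false candidate whose first wrong component has index $l_0$. For $l\ge\max\{l_0,a+1\}$ it selects a sibling of the true node. Given the ancestor words, the word of this sibling is independent of the channel output. Since $Q(x|u)$ is affine in $u$ and $(M_l)$ is a martingale, the product in (8) has mean 1. Different $l$ use different blocks, which are independent given the messages. By Markov's inequality the candidate is accepted with probability at most $\exp(-n\theta\Gamma(l_0))$.

By (7), there are at most $\exp(n\theta^2\Gamma(l_0))$ such candidates, and none if $\Gamma(l_0)=0$. The union bound proves the claim.

*Step 3: the predictions.* Put $A_t=M_{a,t}$ and

$$\hat\pi_t=\mathbf P\{Y_t=1\mid\mathcal C,X_1^{t-1}\},\qquad\tilde\pi_t=\mathbf P\{Y_t=1\mid\mathcal C,X_1^{t-1},A_t\}.$$

Before block $\beta$ begins, the first decoder has estimated $\xi^b_{\beta'}$ for all $\beta'\le\beta-m+a$, and these determine $\tau_{\beta,a}$. Thus $A_t$ equals a function of $(\mathcal C,X_1^{t-1})$ outside an error event $E_t$, where $\max_t\mathbf P(E_t)\to0$. Outside $E_t$ we have $|\tilde\pi_t-\hat\pi_t|\le\mathbf P\{E_t\mid\mathcal C,X_1^{t-1}\}$. Therefore

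$$\max_t\mathbf E|\tilde\pi_t-\hat\pi_t|\to0.$$

Moreover, $\mathbf E\{\tilde\pi_t\mid A_t\}=\mathbf E\{Y_t\mid A_t\}=A_t$. By (3) and the uniform continuity of $i$, uniformly in $t$,

$$\tfrac12\lambda\,\mathbf E(\hat\pi_t-A_t)^2\le\mathbf E\,i(M_a)-\mathbf E\,i(\hat\pi_t)+o(1).$$

The second decoder recovers the undisclosed bits of all messages with $\beta\le B-m$. These are independent of the disclosed bits and of $\mathcal C$. The chain rule, as in (5), and Fano's inequality give

$$\sum_{t=1}^{nB}\mathbf E\,i(\hat\pi_t)=I(Y_1^{nB};X_1^{nB}\mid\mathcal C)\ge n(B-m)\theta^2\sum_l s(l)-o(n).$$

Consequently,

$$\limsup_{n\to\infty}\frac1{nB}\sum_{t=1}^{nB}\mathbf E(\hat\pi_t-A_t)^2\le\frac2\lambda\Big(\mathbf E\,i(M_a)-\theta^2\Big(1-\frac mB\Big)\sum_l s(l)\Big).\tag{9}$$

The right side tends to $2\sigma/\lambda$ as $\theta\to1$ and $B\to\infty$.

Now restore the index $j$, and let $T$ be an independent uniform time in $\{1,\dots,nB\}$. Let $\nu_{\mathcal C}$ and $\nu'_{\mathcal C}$ be the conditional laws of $(\hat\pi_{j,T})_j$ and $(A_{j,T})_j$ given $\mathcal C$. Summing (9) over $j$ bounds $\limsup_n\mathbf ED^2(\nu_{\mathcal C},\nu'_{\mathcal C})$. The measure $\nu'_{\mathcal C}$ is a conditional mean of the empirical measure of $nB$ independent samples from $\nu$, so $\mathbf ED^2(\nu'_{\mathcal C},\nu)\to0$ by convexity. By the triangle inequality, for every $\eta>0$ there are $\theta,B,n$ and a fixed codebook with

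$$D^2(\nu_{\mathcal C},\nu)\le\sum_j2\sigma_j/\lambda_j+\eta .$$

*Step 4: the source.* With this codebook, concatenate independent copies of $Y_1^{nB}$ in both directions, and shift the result so that time 0 has the uniform position $T$ in its copy. Let $\mu_T$ be the conditional law of the sequence given $T$. It is invariant and ergodic under the shift by $nB$, so the mixture over $T$ is stationary and ergodic.

Given $T$, the output of $W_j$ is also ergodic under the shift by $nB$. By the ergodic theorem, its conditional law is almost surely determined by its past. This law determines $\mu_T$, because the tensor powers of $W_j$ have linearly independent rows. Thus $\mu_T$ is $\mathcal P_j$-measurable. Given $\mu_T$, the variable $T$ is independent of the source and the outputs. Hence $\pi_j=\mathbf P\{Y_0=1\mid\mathcal P_j,T\}$. The earlier copies are irrelevant to this conditional probability, so $(\pi_1,\dots,\pi_k)$ has law $\nu_{\mathcal C}$. □

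To apply Lemma 2 we interpolate martingales. Let $(U_1,\dots,U_{k'})$, $k'\ge k$, be a martingale. Extend it by $U_0=\mathbf EU_1$ and by a last term $U_{k'+1}\in\{0,1\}$. With $\zeta$ independent and uniform on $[0,1)$, put

$$\bar U_x=U_{\lfloor x+\zeta\rfloor},\qquad 0\le x\le k'+1.$$

This is a martingale in $x$, and $\mathbf Ef(\bar U_x)$ interpolates the values $\mathbf Ef(U_j)$ linearly. Since $\mathbf E\,i_j(U_{j+1})\le I_j$, we have, for $j<k$,

$$\mathbf E\,d_j(\bar U_{j+1})\ge I_{j+1}-I_j,\qquad\mathbf E\,d_j(\bar U_{k'+1})=0.\tag{10}$$

*Lemma 3:* Suppose that there are $x_1\le\dots\le x_{k-1}$ with $x_j\ge j+1$ and

$$\mathbf E\,d_j(\bar U_{x_j})=I_{j+1}-I_j .$$

Then $(U_1,\dots,U_k)$ is attainable.

**Proof.** Put $x_0=1$ and $x_k=k'+1$. Let $M_0,\dots,M_m$ be the values of $\bar U$ at the points of the set $\{0,1,\dots,k,x_1,\dots,x_k\}$, in increasing order. Let $a_j$ and $b_j$ be the indices of the points $j$ and $x_j$. Set $r_1=0$ and

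$$r_l=c_j(l)\quad\text{for }b_{j-1}<l\le b_j,\quad 1\le j\le k.$$

Since each $d_j$ is concave, $c_j(l)$ is nondecreasing in $j$. Hence $r_l\le c_j(l)$ for $l\le b_j$, and $r_l\ge c_j(l)$ for $l>b_j$. Furthermore,

$$\begin{aligned}\sum_{l\le b_j}r_l&=\sum_{q=1}^j\big[\mathbf E\,i_q(\bar U_{x_{q-1}})-\mathbf E\,i_q(\bar U_{x_q})\big]\\&=I_1+\sum_{q<j}\mathbf E\,d_q(\bar U_{x_q})-\mathbf E\,i_j(\bar U_{x_j})\\&=I_j-\mathbf E\,i_j(\bar U_{x_j})=\sum_{a_j<l\le b_j}c_j(l).\end{aligned}$$

Thus (6) holds, and $\sum_ls_j(l)=\sum_{l>a_j}c_j(l)=I_j$. So every $\sigma_j$ is zero, and Lemma 2 gives the result. □

**Proof of Theorem 1.** For an actual source, the condition in (a) follows from Lemma 1 and $d_1\ge0$. The condition in (b) holds with $V=\rho_2$, by Lemma 1 and the inequality $\mathbf E\,d_1(\rho_2)\le\mathbf E\,d_1(\rho_1)$. The laws of $[0,1]$-valued martingales of a given length form a weakly compact set, and the functions $i_j$ are continuous. Hence both conditions pass to limits.

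For sufficiency in (a), take $k'=2$. By (10) and the intermediate value theorem there is an $x_1\in[2,3]$ as required in Lemma 3. In (b), take $k'=4$, $U_4=V$ and $x_2=4$. The function $\mathbf E\,d_1(\bar U_x)$ is at least $I_2-I_1$ at $x=2$ and at most $I_2-I_1$ at $x=4$. This gives $x_1\in[2,4]$, and Lemma 3 applies. □

**Proof of Theorem 2.** (a) The condition says that the slopes

$$\omega_j=\frac{I_{j+1}-I_j}{\epsilon_{j+1}-\epsilon_j}$$

are nonnegative and nonincreasing. For an actual source, Lemma 1 gives $\omega_j=\mathbf E\,h(\rho_j)$. This proves necessity, since $(\rho_j)$ is a martingale.

Conversely, take $k'=k$. The function $H(x)=\mathbf E\,h(\bar U_x)$ is continuous and nonincreasing, and by (10) we have $H(j+1)\ge\omega_j\ge0=H(k+1)$. Let $x_j$ be the largest solution of $H(x)=\omega_j$. These points satisfy the hypothesis of Lemma 3.

(b) Put $v_j=N/\epsilon_j$. By (4), $2N\,i_j(u)\to\epsilon_ju(1-u)$ uniformly in $u$. Multiply Lemma 1 by $2N$ and let $N\to\infty$. The slopes of $\epsilon_j\mapsto\epsilon_j\mathbf EU_j(1-U_j)$ are then the limits of $\mathbf E\rho_j(1-\rho_j)$, which are nonnegative and nonincreasing in $j$. This proves necessity.

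For sufficiency, carry out the argument in (a) and the computation in Lemma 3 with the functions $\tilde i_j(u)=u(1-u)/(2v_j)$ in place of $i_j$. This gives a martingale $(M_l)$, indices $a_j,b_j$, and numbers $\tilde c_j(l)$ and $r'_l$. They satisfy (6), with equality in the sum, and $r'_l\ge\tilde c_j(l)$ for $l>b_j$.

Let $\kappa=v_k/(v_k+1/4)$. By (2) and (4),

$$\kappa\,\tilde c_j(l)\le c_j(l)\le\tilde c_j(l).$$

Therefore the rates $r_l=\kappa r'_l$ satisfy (6) for the true channels, and

$$\sigma_j\le(1-\kappa)\,\mathbf E\,\tilde i_j(U_j)\le\frac{1-\kappa}{8v_j}.$$

As $\lambda_j=1/(v_j+1/4)$, the bound of Lemma 2 is at most $k(1-\kappa)/(4\kappa)=k\epsilon_k/(16N)$, which tends to zero. □

*Remark 1: (Four or more channels)* For arbitrary channels $W_1\preceq\dots\preceq W_k$, Lemma 1 gives a necessary condition and Lemma 3 a sufficient one. For $k\ge4$, outside the cases of Theorem 2, we do not know whether they agree.

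## III. The price of noise for a binary symmetric channel: squared loss

From now on the channel is binary symmetric with crossover probability $p\in[0,1/2)$. Let $\pi(p)$ be its Bayes prediction, and let $L^*(p)=\mathbf E\,\pi(p)(1-\pi(p))$ be the optimal squared loss.

When $p<p'$ are compared, $W_2$ has crossover probability $p$ and $W_1$ has $p'$. Thus

$$L^*(p')-L^*(p)=\mathbf E(\pi_2-\pi_1)^2 .$$

Define $\delta(p,p')$ as the solution $\delta\in(0,1/2)$ of

$$\ln2-h\big(\tfrac12+(1-2p)\delta\big)=h(p')-h(p).$$

*Theorem 3:* For $0\le p<p'<1/2$,

$$\sup_{\text{sources}}\big(L^*(p')-L^*(p)\big)=\delta(p,p')^2 .$$

In particular, the curves $L^*$ of all sources are equicontinuous at each point of $[0,1/2)$. The worst price of a small amount of noise is $\delta(0,p)^2\sim\frac12p\ln(1/p)$.

The next theorem describes the curve of a single source. Let $\mathcal T=\bigcap_n\sigma(Y_{-\infty}^{-n})$ be its remote past, and put

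$$\bar\pi=\mathbf P\{Y_0=1\mid\mathcal T\},\qquad J(p)=I(X_0;X_1^\infty\mid X_{-\infty}^{-1}).$$

*Theorem 4:* The following hold for every source.

(a) The function $J$ is nonincreasing. For $0\le p<p'<1/2$ and $\kappa=4p'(1-p')$,

$$2\kappa\,J(p')\le\frac{L^*(p')-L^*(p)}{v(p')-v(p)}\le\frac{2}{\kappa}\,J(p).$$

(b) As $p\uparrow1/2$, we have $\mathbf E(\pi(p)-\bar\pi)^2\to0$, and hence $L^*(p)\uparrow\mathbf E\,\bar\pi(1-\bar\pi)$.

(c) If the $Y_t$ are conditionally independent given $\mathcal T$, then $L^*$ is constant on $[0,1/2)$. Otherwise it is strictly increasing there.

For (b) and (c) we need the fact that the channel preserves the remote past. The entropy argument below is classical (cf. Rokhlin and Sinai [12]). For sources of zero entropy the conclusion is a version of Furstenberg's filtering theorem [6].

*Lemma 4:* For $p<1/2$, the remote past $\mathcal T_X$ of the output equals $\mathcal T$ up to null sets. For every finite $S\subset\mathbb Z$,

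$$\mathbf E\Big\{\prod_{t\in S}\tilde r(X_t)\,\Big|\,\mathcal T_X\Big\}=\mathbf E\Big\{\prod_{t\in S}Y_t\,\Big|\,\mathcal T\Big\}.\tag{11}$$

**Proof.** Let $\mathcal R$ be the remote past of the pair process $Z_t=(X_t,Y_t)$. By the chain rule and stationarity,

$$n\,I(X_1;\mathcal R\mid X_{-\infty}^0)=I(X_1^n;\mathcal R\mid X_{-\infty}^0)\le I(Z_1^n;Z_{-\infty}^0)=o(n).$$

The last equality holds because $H(Z_1^n)/n\to H(Z_1\mid Z_{-\infty}^0)$. So the first two quantities vanish.

By stationarity, every function $f$ of finitely many $X_t$ therefore satisfies $\mathbf E\{f\mid X_{-\infty}^{-n},\mathcal R\}=\mathbf E\{f\mid X_{-\infty}^{-n}\}$. Conditioning on $\mathcal R$ and letting $n\to\infty$ gives $\mathbf E\{f\mid\mathcal R\}=\mathbf E\{f\mid\mathcal T_X\}$. The same argument applies to functions of finitely many $Y_t$, with $\mathcal T$ in place of $\mathcal T_X$.

The channel is memoryless and $\tilde r$ is unbiased, so the two products in (11) have the same conditional expectation given $\mathcal R$. This proves (11). As $S$ varies, its two sides span dense subspaces of $L^2(\mathcal T_X)$ and $L^2(\mathcal T)$, so these spaces coincide. □

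**Proof of Theorem 3.** The function

$$\psi(z)=\ln2-h\big(\tfrac12+\sqrt z\big)=\sum_{n\ge1}\frac{(4z)^n}{2n(2n-1)},\qquad0\le z\le\tfrac14,$$

is strictly increasing, convex and superadditive. With $\gamma=(1-2p)^2$ and $\gamma'=(1-2p')^2<\gamma$, the condition $I_1\le I_2$ of Theorem 1(a) reads

$$\mathbf E\,\psi\big(\gamma(U_2-\tfrac12)^2\big)-\mathbf E\,\psi\big(\gamma'(U_1-\tfrac12)^2\big)\le h(p')-h(p)=\psi(\gamma\delta^2).\tag{12}$$

Let $(U_1,U_2)$ be a martingale and put $\Sigma=\mathbf E\{(U_2-U_1)^2\mid U_1\}$. By conditional Jensen's inequality and superadditivity,

$$\begin{aligned}\mathbf E\,\psi\big(\gamma(U_2-\tfrac12)^2\big)&\ge\mathbf E\,\psi\big(\gamma(U_1-\tfrac12)^2+\gamma\Sigma\big)\\&\ge\mathbf E\,\psi\big(\gamma'(U_1-\tfrac12)^2\big)+\mathbf E\,\psi(\gamma\Sigma).\end{aligned}$$

Since $\mathbf E\psi(\gamma\Sigma)\ge\psi(\gamma\mathbf E\Sigma)$, inequality (12) forces $\mathbf E(U_2-U_1)^2\le\delta^2$.

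On the other hand, the martingale

$$U_1=\tfrac12,\qquad U_2=\tfrac12\pm\delta\ \text{ with equal probabilities}\tag{13}$$

satisfies (12) with equality. By Theorem 1(a) it is attainable. □

**Proof of Theorem 4.** (a) Write $\rho=\rho_1$, $v=v(p)$, $v'=v(p')$ and $\Delta=L^*(p')-L^*(p)$. By Lemma 1,

$$K\stackrel{\text{def}}{=}\mathbf E\,i_2(\pi_2)-\mathbf E\,i_2(\rho)=\mathbf E\,i_1(\pi_1)-\mathbf E\,i_1(\rho).$$

Put $\chi_j=\mathbf P\{Y_0=1\mid\mathcal P_j,\mathcal F_j\}$. Then

$$J(p)=\mathbf E\,i_2(\pi_2)-\mathbf E\,i_2(\chi_2),\qquad J(p')=\mathbf E\,i_1(\pi_1)-\mathbf E\,i_1(\chi_1).$$

As $(\chi_1,\rho,\chi_2)$ is a martingale, it follows that $J(p')\le K\le J(p)$.

Another rearrangement of Lemma 1 is

$$\mathbf E\,i_1(\pi_1)-\mathbf E\,i_1(\pi_2)=\mathbf E\,d_1(\pi_2)-\mathbf E\,d_1(\rho).\tag{14}$$

Since $\kappa=v'/(v'+1/4)$, formula (4) gives, on $(0,1)$,

$$\frac\kappa{v'}\le-i_1''\le\frac1{v'},\qquad \frac{d_1''}{i_2''}=(v'-v)(-i_1'').$$

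By (2), the left side of (14) lies between $\kappa\Delta/(2v')$ and $\Delta/(2v')$. The right side lies between $\kappa(v'-v)K/v'$ and $(v'-v)K/v'$. Hence

$$2\kappa K\le\frac{\Delta}{v'-v}\le\frac{2K}\kappa,$$

and (a) follows.

(b) By Lemma 4, $(\bar\pi,\pi(p))$ is a martingale. As $-h''\ge4$, inequality (2) gives

$$2\,\mathbf E(\pi(p)-\bar\pi)^2\le H(Y_0\mid\mathcal T)-H(Y_0\mid X_{-\infty}^{-1}).$$

For every $n$,

$$\begin{aligned}H(Y_0\mid X_{-\infty}^{-1})&\ge H(Y_0\mid Y_{-\infty}^{-n-1},X_{-n}^{-1})\\&\ge H(Y_0\mid Y_{-\infty}^{-n-1})-n(\ln2-h(p)).\end{aligned}$$

Let $p\uparrow1/2$ and then $n\to\infty$. By reverse martingale convergence the lower bound tends to $H(Y_0\mid\mathcal T)$.

(c) If the $Y_t$ are conditionally independent given $\mathcal T$, then $\pi(0)=\bar\pi$. By (b) and monotonicity, $L^*$ is constant.

Conversely, suppose that $L^*(p)=L^*(p')$ for some $p<p'$. Then $J(p')=0$ by (a). For the output at level $p'$,

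$$I(X_0;X_{-n}^{-1}\mid X_{-\infty}^{-n-1})=\sum_{t=-n}^{-1}I(X_t;X_0\mid X_{-\infty}^{t-1})\le nJ(p')=0.$$

So $\mathbf P\{X_0=1\mid X_{-\infty}^{-1}\}$ is $\mathcal T_X$-measurable, and by stationarity the $X_t$ are conditionally independent given $\mathcal T_X$. The left side of (11) then factorizes over $t\in S$. Applying (11) also to singletons, we get

$$\mathbf E\Big\{\prod_{t\in S}Y_t\,\Big|\,\mathcal T\Big\}=\prod_{t\in S}\mathbf E\{Y_t\mid\mathcal T\}$$

for every finite $S$. For binary variables this is conditional independence. □

*Remark 2: (Shape of the curve)* By Theorem 4(a), the slope of $L^*$ as a function of the variance $v$ agrees with a nonincreasing function up to the factors $\kappa^{\pm1}$. These tend to 1 as $p\uparrow1/2$, so under heavy noise the curve is nearly concave in $v$.

Every concave shape occurs. Let $f:(0,\infty)\to[0,1/4]$ be concave and let $w_1>\dots>w_k>0$. Both $f(w)$ and $\epsilon f(1/\epsilon)$ are nonnegative and concave on $(0,\infty)$, hence nondecreasing. Take a fair bit $Y$ and an independent uniform $\zeta$, and let $U_j=1/2$ if $\zeta<4f(w_j)$ and $U_j=Y$ otherwise. This is a martingale with $\mathbf EU_j(1-U_j)=f(w_j)$. Theorem 2(b) with $\epsilon_j=1/w_j$ gives sources whose optimal losses at the variances $Nw_j$ tend to $f(w_j)$.

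## IV. The price of noise for a binary symmetric channel: zero-one loss

For classification, the limit (1) is the optimal error frequency

$$R^*(p)=\mathbf E\min\{\pi(p),1-\pi(p)\}.$$

Let $\bar R=\mathbf E\min\{\bar\pi,1-\bar\pi\}$ be the least error probability of a decision based on the remote past of the source.

*Theorem 5:*

(a) For $0\le p<p'<1/2$,

$$\sup_{\text{sources}}\big(R^*(p')-R^*(p)\big)=\delta(p,p').$$

(b) For every source, $R^*$ is continuous and nondecreasing on $[0,1/2)$, and it tends to $\bar R$ as $p\uparrow1/2$. It is strictly increasing as long as it is below $\bar R$.

For example, $\delta(0,0.01)\approx0.166$. The sources that approximate (13) then have $R^*(0)\approx0.334$ and $R^*(0.01)\approx1/2$.

**Proof of Theorem 5.** (a) By the Cauchy–Schwarz inequality and Theorem 3,

$$R^*(p')-R^*(p)\le\mathbf E|\pi_2-\pi_1|\le\delta(p,p').$$

The attainable pair (13) gives equality in the limit.

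(b) Monotonicity follows from Jensen's inequality, continuity from (a), and the limit from Theorem 4(b). It remains to show that $R^*(p)=R^*(p')$ with $p<p'$ implies $R^*(p)=\bar R$.

Let $f_j$ be the indicator of $\{\pi_j>1/2\}$, regarded as a Borel function of the past output of $W_j$. Then

$$0=R^*(p')-R^*(p)=\mathbf E\big\{|2\pi_2-1|\,\mathbf 1_{\{f_1\ne f_2\}}\big\}.$$

So $f_1=f_2$ almost surely on the event $A=\{\pi_2\ne1/2\}$.

Let $f_1^{(n)}$ be the value of $f_1$ after the last $n$ letters of its argument are replaced by zeros. Given the past output of $W_2$, the past output letters of $W_1$ are independent, and each takes both values with positive probability. Hence the conditional law of the modified past is absolutely continuous with respect to that of the unmodified past. It follows that $f_1^{(n)}=f_2$ almost surely on $A$.

The decision $\bar f=\limsup_nf_1^{(n)}$ is measurable with respect to the remote past of the output of $W_1$. By Lemma 4 it is $\mathcal T$-measurable up to a null set. It is also $\mathcal P_2$-measurable, and it agrees with the Bayes decision $f_2$ wherever $\pi_2\ne1/2$. Therefore

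$$\bar R\le\mathbf P\{\bar f\ne Y_0\}=R^*(p)\le\bar R .\qquad\square$$
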